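# Conditions for Simultaneous Improvement on Scalar and Matricial Shrinkage Estimators of a Normal Mean Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper treats the estimation of an $m\times p$ normal mean matrix under the invariant quadratic loss when the covariance matrix is unknown and is estimated with $n$ degrees of freedom. Here $p\ge2$ and $m,n\ge p+2$. Some random combinations of the James-Stein estimator and a matricial shrinkage estimator are known to be minimax. We ask whether one estimator can dominate both components over the whole parameter space. For a large absolute constant $C_0$, an explicit combination with a small correction term is shown to dominate both the James-Stein and the modified Efron-Morris estimators if $\min\{p^2,m-p,n-p\}\ge C_0\log n$. The same construction dominates both the James-Stein and the modified Stein estimators if, in addition, $n(m-p-1)^2\ge C_0(p+\log n)(n+m)^2$. In the other direction, no estimator dominates either pair if $\log n$ exceeds a constant multiple of $\min\{p^2,m-p\}\log m$.

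*Key words and phrases:* Combined estimator, decision theory, Efron-Morris estimator, James-Stein estimator, minimaxity, simultaneous domination, van Trees inequality.

## 1 Introduction

A matrix of normal means can be shrunk by a scalar factor, as in James and Stein (1961), or by a matrix factor, as in Efron and Morris (1972, 1976). Scalar shrinkage works well when the singular values of the standardized mean are alike, and matricial shrinkage when they are dispersed. For an unknown covariance matrix, the minimax theory was developed by Bilodeau and Kariya (1989) and Konno (1991, 1992). This paper studies when the choice between the two types can be avoided at no cost in risk.

Let $X\sim\mathcal N_{m\times p}(\Theta,I_m\otimes\Sigma)$ and $S\sim\mathcal W_p(n,\Sigma)$ be independent, with $\Theta$ and $\Sigma$ unknown. The risk of an estimator is
$$R(\widehat\Theta)=E[\operatorname{tr}(\widehat\Theta-\Theta)\Sigma^{-1}(\widehat\Theta-\Theta)^t],$$
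and the minimax risk is $mp$. We assume throughout that $p\ge2$, $m\ge p+2$ and $n\ge p+2$, and put
$$A=n+p+1,\quad B=m-p-1,\quad \nu=n-p+3,\quad k=(p-1)(p+2),$$
$$\alpha=\frac BA,\qquad \tau=\frac B{n+m},\qquad \kappa=\frac{np+2}{\nu}.$$
Choose $Q$ with $Q^tSQ=I_p$ and $Q^tX^tXQ=F=\operatorname{diag}(f_1,\dots,f_p)$, where $f_1>\dots>f_p>0$. Let $T=\operatorname{tr}F$. The class
$$\widehat\Theta=X\{I_p-Q\operatorname{diag}(\psi_1,\dots,\psi_p)Q^{-1}\}\tag{1.1}$$
contains the James-Stein, Efron-Morris, modified Efron-Morris and modified Stein estimators, which are given by
$$\psi_i^{JS}=\frac{mp-2}{\nu T},\qquad \psi_i^{EM}=\frac\alpha{f_i},\qquad \psi_i^{MEM}=\frac\alpha{f_i}+\frac{(1+\alpha)k}{\nu T},$$
$$\psi_i^{MST}=\frac{d_i}{f_i}+\frac{2\sum_{j\ge2}(1+d_j)}{\nu T},\qquad d_i=\frac{m+p-2i-1}{n-p+2i+1}.$$

Tsukuma and Kubokawa (2005) proposed the combination $(1-\varepsilon)\widehat\Theta^{MST}+\varepsilon\widehat\Theta^{JS}$ with $\varepsilon=e^{-\gamma T}$. Their Theorem 4.1 states that it is minimax if a certain quadratic polynomial, depending on $(n,m,p)$, is nonpositive on $(0,1)$. In simulations with small $n$ they found its risk to be below those of both components (their Remark 5.1). Yuasa and Kubokawa (2023) obtained minimax combinations of the Efron-Morris and James-Stein estimators with weights related to sphericity statistics. For a known covariance matrix, other compromises between the two types are given by Yuasa and Kubokawa (2019), Matsuda, Komaki and Strawderman (2023) and Li, Matsuda and Komaki (2024).

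Minimaxity compares a combination only with $X$. To our knowledge, the following questions have not been answered.

(a) Can a combination be proved to dominate both of its components?

(b) Does the answer depend on the sample size, as the simulations suggest?

Section 2 shows that a shrinkage term of the second degree improves on each of $\widehat\Theta^{JS}$, $\widehat\Theta^{MEM}$ and $\widehat\Theta^{MST}$, with no further condition on the dimensions. This improvement later pays for the randomness of the weight.

Section 3 answers (a). If $\min\{p^2,m-p,n-p\}\ge C_0\log n$, an explicit estimator dominates both $\widehat\Theta^{JS}$ and $\widehat\Theta^{MEM}$. If also $n\tau^2\ge C_0(p+\log n)$, an explicit estimator satisfies
$$R(\widehat\Theta)<\min\{R(\widehat\Theta^{JS}),R(\widehat\Theta^{MST})\}\quad\text{for all }(\Theta,\Sigma),$$
in place of the earlier guarantee $R(\widehat\Theta)\le mp$. These inequalities have no remainder terms. The absolute constant $C_0$ produced by the proof is large, however, so the small dimensions of the cited simulations are not covered.

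Section 4 answers (b). For each $(m,p)$, simultaneous domination is impossible, by any estimator, once $n$ passes an explicit bound. Some restriction on $(n,m,p)$ is therefore unavoidable in Section 3.

The case $p\ge m+2$ is reduced to the present one in Remark 4.2. The letter $C$ denotes positive absolute constants whose values may change from line to line.

## 2 A common improvement on the individual estimators

### 2.1 Improvement by a second-degree shrinkage

We shall often use the relations
$$\nu\kappa=Ap-k,\qquad p^2\le k\le\min\{9p^2/8,\ \nu\kappa\},\qquad \frac1{A\tau}=\frac1A+\frac1B.\tag{2.1}$$
Put
$$x_i=\frac{f_i}T,\qquad q=\sum_ix_i^2,\qquad s=\sum_i\frac1{x_i}=\operatorname{tr}F\operatorname{tr}F^{-1},$$
and write $E_T[V]=E[V/T]$. Products of vectors are taken coordinatewise. For a vector function $h$ of $F$, let
$$\mathcal Dh=T\sum_i\frac{\partial h_i}{\partial f_i}+\sum_{i<j}\frac{h_i-h_j}{x_i-x_j}.$$
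We represent the estimator (1.1) by $z_i=(1+f_i\psi_i)/(1+\alpha)$ and define
$$J(z)=A\sum_i\frac{(z_i-1)^2}{x_i}-2\mathcal D(z^2).$$

The estimators $\widehat\Theta^{MEM}$, $\widehat\Theta^{JS}$ and $\widehat\Theta^{MST}$ are represented by
$$z^E=1+b_Ex,\qquad z^J=1-\tau+b_Jx,\qquad z^S=e+b_Sx,$$
respectively, where
$$b_E=\frac k\nu,\qquad b_J=b_E+\tau\kappa,\qquad e_i=\frac A{A-2(p-i)},\qquad b_S=\frac2\nu\sum_{i\ge2}e_i.$$
Every $z_i$ used below is a polynomial in $x_i$ whose coefficients are Lipschitz functions of $s$, constant for large $s$. The next two lemmas refer to such $z$.

**Lemma 2.1** *(1) The estimator represented by $z$ has the risk*
$$mp-B\alpha E_T[s]+(1+\alpha)^2E_T[J(z)].$$

*(2) Let $\sigma_i=(Q^{-1}\Sigma^{-1}(Q^{-1})^t)_{ii}$. Then $E_T[J(z)]=E_T[\ell(z)]$, where*
$$\ell(z)=\sum_i\frac{A(z_i-1)^2+(\sigma_i-A)z_i^2}{x_i}.$$

Consider the correction term
$$U=\frac{1+\alpha}T\Big(X-\frac{XS^{-1}X^tX}{2\nu T}\Big).$$
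Its second part has the direction of the estimator that Tsukuma and Kubokawa (2005) adapted from Dey (1987). Subtracting $\eta U$ from an estimator changes $z$ into $z+\eta\zeta$, where $\zeta=x-x^2/(2\nu)$. Let
$$\Lambda(z)=A\sum_i\frac{(z_i-1)\zeta_i}{x_i}-2\mathcal D(z\zeta).$$

**Lemma 2.2** *For every $z$ and every constant $\eta$,*
$$J(z+\eta\zeta)\le J(z)+2\eta\Lambda(z)+A\eta^2.$$
*Moreover, $\Lambda(z)\le-1/\nu$ for $z=z^E,z^J,z^S$.*

The two lemmas immediately give the following result.

**Theorem 2.1** *Let $\widehat\Theta$ be any of $\widehat\Theta^{JS}$, $\widehat\Theta^{MEM}$ and $\widehat\Theta^{MST}$. If $0<\eta\le1/(A\nu)$, then*
$$R(\widehat\Theta-\eta U)\le R(\widehat\Theta)-\frac{(1+\alpha)^2\eta}{\nu}E[1/T].$$

### 2.2 Proofs of the lemmas

**Proof of Lemma 2.1.** In terms of $\phi_i=f_i\psi_i$, the unbiased risk estimate of Konno (1992), quoted as Lemma 3.3 in Tsukuma and Kubokawa (2005), gives
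$$R=mp+E_T\Big[\sum_i\frac{A\phi_i^2-2B\phi_i}{x_i}-2\mathcal D(\phi^2+2\phi)\Big].\tag{2.2}$$
Our functions $\phi_i$ are locally Lipschitz, and $\phi_i$ and $T\partial\phi_i/\partial f_j$ are bounded. All the terms are integrable, because $E[\operatorname{tr}F^{-1}]<\infty$ and the density of $F$ contains the factor $\prod_{i<j}(f_i-f_j)$.

Part (1) follows from $A\phi_i^2-2B\phi_i=A(\phi_i-\alpha)^2-B\alpha$ and $1+\phi=(1+\alpha)z$.

For (2), take $\phi=\lambda z$. By the definition of the loss, the coefficient of $\lambda^2$ in the risk is $E_T[\sum_i\sigma_iz_i^2/x_i]$. By (2.2), it is also $E_T[A\sum_iz_i^2/x_i-2\mathcal D(z^2)]$. Equating the two proves (2). ∎

**Proof of Lemma 2.2.** The coefficient of $\eta^2$ in $J(z+\eta\zeta)$ is $A\sum_i\zeta_i^2/x_i-2\mathcal D(\zeta^2)$. This is at most $A$, since $0\le\zeta_i\le x_i$, $\zeta_i$ increases with $x_i$, and $T\partial x_i/\partial f_i=1-x_i$. This proves the first assertion.

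With $q_3=\sum_ix_i^3$, direct calculation gives
$$2\mathcal Dx=k,\qquad \mathcal D(x^2)=p+1-2q,\qquad 2\mathcal D(x^3)=(2p+3)q+1-6q_3.\tag{2.3}$$
Each of $z^E,z^J,z^S$ has the form $z_i=a_i+bx_i$, with $0<a_p\le1$ and $a_{i+1}\le a_i\le(1+2/\nu)a_{i+1}$. Set $\gamma_i=2(p-i)a_i-A(a_i-1)$. In all three cases,
$$\gamma_1\ge\dots\ge\gamma_p\ge0,\qquad \nu b=\sum_i\gamma_i+2\sum_{i\ge2}a_i.\tag{2.4}$$
Indeed, $\gamma_i=0$ for $z^S$. For $z^E$ and $z^J$, the $a_i$ have a common value $a$, and both sides of the equality are $Ap(1-a)+ak$.

Let $c=1/(2\nu)$. For $i<j$,
$$\frac{a_i\zeta_i-a_j\zeta_j}{x_i-x_j}\ge a_i\{1-c(x_i+x_j)\}.$$
Together with (2.3), this yields $\Lambda(z)\le\Lambda_1-c\Lambda_2$, where
$$\begin{aligned}
\Lambda_1&=-\sum_i\gamma_i-2\sum_ia_i(1-x_i)+b\{\nu-4(1-q)\},\\
\Lambda_2&=-\sum_i\gamma_ix_i-4\sum_ia_ix_i(1-x_i)-2\sum_{i<j}a_ix_j+b\{(\nu-5)q-1+6q_3\}.
\end{aligned}$$
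Since $\sum_ia_ix_i\le a_1$, (2.4) gives $\Lambda_1\le-4b(1-q)$.

For $\Lambda_2$, note that $1-x_1\le1-q$. Also $q_3\ge q^2$, so that $1+5q-6q_3\le7(1-q)$. Hence
$$\Lambda_2\ge\nu b-\gamma_1-(1-q)\Big\{4a_1+2\sum_{i<p}a_i+(\nu+7)b\Big\}.$$
By (2.4),
$$\nu b-\gamma_1\ge A(1-a_p)+2a_p\ge2,\qquad 2a_1\le2\sum_{i<p}a_i\le(\nu+2)b.$$
Thus $\Lambda_2\ge2-(4\nu+13)b(1-q)$. Since $c(4\nu+13)\le4$, we obtain $\Lambda(z)\le-2c=-1/\nu$. ∎

## 3 Simultaneous improvement by a combined method

The weight is based on the sphericity statistic $s$, standardized as
$$r=\frac{\tau(As-\nu\kappa^2)}{2k\kappa}.$$
The unbiased risk estimates of $\widehat\Theta^{JS}$ and $\widehat\Theta^{MEM}$ cross near $r=1$. For $\theta\ge1$, let $\varepsilon=\chi(r)$, where
$$\chi(r)=\begin{cases}
1,& r\le3/4,\\
1-(8r-6)^\theta/2,& 3/4\le r\le7/8,\\
1/2,& 7/8\le r\le9/8,\\
(10-8r)^\theta/2,& 9/8\le r\le5/4,\\
0,& r\ge5/4.
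\end{cases}$$
Taking $\theta=\log n$, we define
$$\begin{aligned}
\widehat\Theta^{CE}&=(1-\varepsilon)\widehat\Theta^{MEM}+\varepsilon\widehat\Theta^{JS}-n^{-5}U,\\
\widehat\Theta^{CS}&=(1-\varepsilon)\widehat\Theta^{MST}+\varepsilon\widehat\Theta^{JS}-n^{-5}U.
\end{aligned}$$
Let $K=\min\{p^2,m-p,n-p\}$.

**Theorem 3.1** *There is an absolute constant $C_0$ for which the following statements hold at every $(\Theta,\Sigma)$.*

*(1) If $K\ge C_0\log n$, then*
$$R(\widehat\Theta^{CE})<\min\{R(\widehat\Theta^{JS}),R(\widehat\Theta^{MEM})\}.$$

*(2) If $K\ge C_0\log n$ and $n\tau^2\ge C_0(p+\log n)$, then*
$$R(\widehat\Theta^{CS})<\min\{R(\widehat\Theta^{JS}),R(\widehat\Theta^{MST})\}.$$

*(3) If the weight is formed with any $1\le\theta\le K/C_0$, then, however large $n$ is,*
$$R\big((1-\varepsilon)\widehat\Theta^{MEM}+\varepsilon\widehat\Theta^{JS}\big)\le\min\{R(\widehat\Theta^{JS}),R(\widehat\Theta^{MEM})\}+e^{-\theta}\{mp-R(\widehat\Theta^{JS})\}.$$

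**Remark 3.1** Part (1) applies to all large $p$ when $m/p$ and $n/p$ tend to limits in $(1,\infty)$. It also allows $n$ to grow exponentially in $\min\{p^2,m-p\}$. The additional condition in (2) requires, roughly, that $p\ll n\ll m^2/p$. For the design $n=5m$ of Tsukuma and Kubokawa (2005), both parts apply once $m/p$ and $p^2/\log m$ are sufficiently large. ∎

**Remark 3.2** Sphericity weights were suggested in Remark 4.2 of Tsukuma and Kubokawa (2005) and studied by Yuasa and Kubokawa (2023). The balance between the convexity gain of a mixture and the derivative of its weight appears in George (1986) and Leung and Barron (2006). Here the weight is shaped so that the unbalanced part is smaller than the gain in Theorem 2.1. ∎

For the proof, put
$$M=2k\tau\kappa,\qquad \bar r=\max(r,1),\qquad t=s-p^2,\qquad y=z^J-z^E=\tau(\kappa x-1).$$
The combinations without the correction term are represented by
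$$z^{CE}=(1-\varepsilon)z^E+\varepsilon z^J,\qquad z^{CS}=(1-\varepsilon)z^S+\varepsilon z^J.$$
We need four lemmas.

**Lemma 3.1** *With $s_2=\sum_ix_i^{-2}$, the following inequalities hold:*

*(i) $0\le s_2-ps\le t(t+3p)$;*

*(ii) $0\le qs-p\le t(t+3p)/s$;*

*(iii) $0\le t\le3k\kappa\bar r/(A\tau)$.*

**Proof.** Let $w_i=1/x_i$. Then $t=\sum_i(w_i-p)^2/w_i$, so $t\ge0$ and $w_i\le t+2p$. Since $s_2-ps=\sum_i(w_i-p)^2+pt$, we get (i).

Replacing each $f_i$ by $1/f_i$ leaves $s$ unchanged and turns $s_2$ into $qs^2$. Thus (ii) follows from (i).

Finally, $A\nu=(n+2)^2-(p-1)^2$ implies $(\nu\kappa)^2-A\nu p^2\le p^2(p-1)^2\le k\nu\kappa$. Therefore
$$t=\frac{\nu\kappa^2-Ap^2}A+\frac{2k\kappa r}{A\tau}\le\frac{k\kappa}A+\frac{2k\kappa r}{A\tau},$$
which gives (iii). ∎

**Lemma 3.2** *If $K$ exceeds an absolute constant, then for every $\theta\ge1$,*
$$\begin{aligned}
J(z^{CE})-J(z^E)&\le M\{-\varepsilon/8+C|\chi'(r)|/K\},\\
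J(z^{CE})-J(z^J)&\le M\{-(1-\varepsilon)\bar r/10+C|\chi'(r)|/K\}.
\end{aligned}$$

**Proof.** We have $z^{CE}=1-\tau\varepsilon+b_\varepsilon x$, where $b_\varepsilon=b_E+\varepsilon\tau\kappa$ satisfies $\nu b_\varepsilon=Ap\tau\varepsilon+(1-\tau\varepsilon)k$. If $\varepsilon$ is held constant, (2.3) shows that $J$ takes the value
$$J_\varepsilon=A\tau^2\varepsilon^2s-\{\nu+4(1-q)\}b_\varepsilon^2.\tag{3.1}$$
In particular $J_0=J(z^E)$ and $J_1=J(z^J)$.

Since $\chi(r)r\le7/8$,
$$J_\varepsilon-J_0=M\varepsilon(\varepsilon r-1)-4(1-q)(b_\varepsilon^2-b_E^2)\le-M\varepsilon/8.$$
Next, $b_J^2-b_\varepsilon^2\le2b_J(1-\varepsilon)\tau\kappa$ gives
$$J_\varepsilon-J_1\le-M(1-\varepsilon)\{(1+\varepsilon)r-1-4b_J/k\}.$$
By the definition of $\chi$, we have $(1+\varepsilon)r-1\ge\bar r/9$ whenever $\varepsilon<1$. Also $\nu b_J\le Ap$, so that $4b_J/k\le4/p+8/\nu\le1/90$ for large $K$. Hence
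$$J_\varepsilon-J_1\le-M(1-\varepsilon)\bar r/10.$$

It remains to bound the terms containing $\varepsilon'=d\varepsilon/ds=A\tau^2\chi'(r)/M$. Since $T\partial s/\partial f_i=s-x_i^{-2}$ and $\sum_ix_i(s-x_i^{-2})=0$,
$$\begin{aligned}
J(z^{CE})-J_\varepsilon&=-4\varepsilon'\sum_iz_i^{CE}y_i(s-x_i^{-2})\\
&=4\tau|\varepsilon'|\{(1-\tau\varepsilon)(s_2-ps)+b_\varepsilon\kappa(qs-p)\}.
\end{aligned}$$
This vanishes unless $3/4\le r\le5/4$. On that interval, Lemma 3.1 (iii) gives $t\le4k\kappa/(A\tau)$, and
$$As\ge\nu\kappa^2+k\kappa/\tau=\nu b_J\kappa/\tau.$$
Using Lemma 3.1 (i) and (ii), we obtain
$$\begin{aligned}
J(z^{CE})-J_\varepsilon&\le M|\chi'|\,\frac{A\tau\,t(t+3p)}{k^2\kappa^2}\Big(1+\frac{b_J\kappa}s\Big)\\
&\le M|\chi'|\Big(\frac{16}{A\tau}+\frac{12p}{k\kappa}\Big)\Big(1+\frac{A\tau}\nu\Big)\\
&\le M|\chi'|\Big(\frac{16}B+\frac{32}\nu+\frac{48}k\Big).
\end{aligned}$$
The last step uses (2.1) and $p\nu\le pA\le2\nu\kappa$. The final bracket is at most $C/K$. ∎

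**Lemma 3.3** *For $z=z^{CE}$ and for $z=z^{CS}$,*
$$J(z+n^{-5}\zeta)\le J(z)+M\{8|\chi'(r)|/K-n^{-11}\}.$$

**Proof.** Let $z^0$ be $z^E$ or $z^S$, respectively. Then
$$\Lambda(z)=(1-\varepsilon)\Lambda(z^0)+\varepsilon\Lambda(z^J)-2\varepsilon'\sum_i(z_i^J-z_i^0)\zeta_i(s-x_i^{-2}).$$
The coordinates of $z^0$ and $z^J$ lie in $(0,n^2]$, and $\sum_i\zeta_i|s-x_i^{-2}|\le2s$. Since $r\le5/4$ wherever $\chi'\ne0$,
$$s|\varepsilon'|=\{r+\tau\nu\kappa/(2k)\}|\chi'|\le n|\chi'|.$$
Lemma 2.2 therefore gives $\Lambda(z)\le-1/\nu+4n^3|\chi'|$, and then
$$J(z+n^{-5}\zeta)\le J(z)-n^{-5}/\nu+8n^{-2}|\chi'|.$$
The assertion follows from $1/n\le M\le n^4$, $\nu\le2n$ and $K\le n$. ∎

The risk estimate of $\widehat\Theta^{MST}$ is unbounded below near $f_i=f_{i+1}$, so a pointwise comparison is not available for it. We compare expectations instead, by means of Lemma 2.1 (2).

**Lemma 3.4** *If $\rho=(p+\log n)/(n\tau^2)$ is below a sufficiently small absolute constant, then*
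$$\begin{aligned}
E_T[J(z^{CS})-J(z^S)]&\le E_T[J(z^{CE})-J(z^E)]+ME_T[\varepsilon/20+n^{-12}],\\
E_T[J(z^{CS})]&\le E_T[J(z^{CE})]+ME_T[(1-\varepsilon)\bar r/20+n^{-12}].
\end{aligned}$$

**Proof.** By Lemma 2.1 (2), we may replace $J$ by $\ell$. Let $g=z^S-z^E$. For $0\le a\le1$, put $v(a)=2b_Ex+2ay+(1-a)g$ and
$$G(a)=\sum_i\frac{g_i}{x_i}\{Av_i(a)+(\sigma_i-A)(v_i(a)+2)\}.$$
Note that $z^{CS}-z^{CE}=(1-\varepsilon)g$ and $z^{CS}+z^{CE}-2=v(\varepsilon)$. Since $G$ is affine and $G(0)=\ell(z^S)-\ell(z^E)$,
$$\begin{aligned}
\ell(z^{CS})-\ell(z^{CE})&=(1-\varepsilon)G(\varepsilon),\\
\{\ell(z^{CS})-\ell(z^S)\}-\{\ell(z^{CE})-\ell(z^E)\}&=\varepsilon\{G(1)-G(0)-G(\varepsilon)\}.
\end{aligned}\tag{3.2}$$

We first bound $G$. Let $W=\Sigma^{-1/2}S\Sigma^{-1/2}$, and let $\delta$ be the operator norm of $W-AI_p$. The symmetric matrix $Q^{-1}\Sigma^{-1}(Q^{-1})^t$ has the same eigenvalues as $W$, so $|\sigma_i-A|\le\delta$.

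We may assume $\rho\le1/2$. Then $n\ge2p$, $n\tau\ge1$, $p/2\le\kappa\le3p$ and $M\ge\tau p^3$. Since $p/n\le\rho\tau^2$, Lemma 3.1 (iii) gives
$$t\le C\rho p^2\bar r,\qquad s\le Cp^2\bar r.\tag{3.3}$$
Use the norm $\|h\|_x^2=\sum_ih_i^2/x_i$, for which $\|x\|_x=1$ and $\|1\|_x=\sqrt s$. We have $0\le e_i-1\le2p/\nu$, and each of $b_E$, $b_S$ and $\kappa-p=(p-1)(p-2)/\nu$ is at most $Cp^2/n$. Thus
$$\|g\|_x\le\frac{Cp^2}n\sqrt{\bar r},\qquad \|y\|_x=\tau\sqrt{(\kappa-p)^2+t}\le C\tau p\sqrt{\rho\bar r}.$$
It follows that $\|v(a)\|_x\le C\tau p\sqrt{\rho\bar r}$ and $\|v(a)+2\|_x\le Cp\sqrt{\bar r}$. By the Cauchy-Schwarz inequality,
$$\max_{0\le a\le1}|G(a)|\le CM\bar r\Big(\sqrt\rho+\frac\delta{n\tau}\Big).\tag{3.4}$$

We next control $\delta$. With probability at least $1-2e^{-u^2/2}$, all singular values of an $n\times p$ standard normal matrix lie within $\sqrt p+u$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). Taking $u=10\sqrt{\log n}$ shows that $P(\delta>L)\le2n^{-50}$ for
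$$L=C\sqrt{n(p+\log n)}=Cn\tau\sqrt\rho.$$
Put $H=(\delta-L)_+$. The right side of (3.4) is at most $CM\bar r(\sqrt\rho+H)$. Both $H$ and $\lambda_{\max}(W)$ are at most $A+\operatorname{tr}W$, and $\operatorname{tr}W\sim\chi^2_{np}$. Hence
$$E[H\lambda_{\max}(W)]\le\{E[(A+\operatorname{tr}W)^4]P(\delta>L)\}^{1/2}\le Cn^{-21}.$$

The matrix $Y=X\Sigma^{-1/2}$ is independent of $W$, and $T=\operatorname{tr}YW^{-1}Y^t$. Using Jensen's inequality and $E[W^{-1}]=I_p/(n-p-1)$, we have
$$\frac1T\le\frac{\lambda_{\max}(W)}{\operatorname{tr}Y^tY},\qquad E\Big[\frac1T\,\Big|\,Y\Big]\ge\frac{n-p-1}{\operatorname{tr}Y^tY}.\tag{3.5}$$
Similarly, $s/T=\operatorname{tr}W(Y^tY)^{-1}$ is at most $\lambda_{\max}(W)\operatorname{tr}(Y^tY)^{-1}$ and has conditional mean $n\operatorname{tr}(Y^tY)^{-1}$. Therefore
$$E_T[H]\le Cn^{-21}E_T[1],\qquad E_T[sH]\le Cn^{-21}E_T[s].$$
Since $\bar r\le ns$, the second inequality and (3.3) give $E_T[\bar rH]\le Cn^{-18}E_T[\bar r]$.

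Finally, $\bar r\le5/4$ when $\varepsilon>0$, so that $\bar r\le5/4+(1-\varepsilon)\bar r$ everywhere. The $E_T$-values of the two expressions in (3.2) are thus at most
$$CME_T[(\sqrt\rho+n^{-18})(1-\varepsilon)\bar r+n^{-18}]\quad\text{and}\quad CME_T[\sqrt\rho\,\varepsilon+n^{-21}],$$
respectively. As $n\ge1/\rho$, the assertions follow for small $\rho$. ∎

**Proof of Theorem 3.1.** Let $C_1$ be the constant of Lemma 3.2 plus $8$, and put $u_0=160C_1\theta/K$. Wherever $\chi'\ne0$, there is $u\in[0,1]$ with $\min(\varepsilon,1-\varepsilon)=u^\theta/2$ and $|\chi'|=4\theta u^{\theta-1}$. Since $u_0u^{\theta-1}\le u^\theta+u_0^\theta$,
$$\frac{C_1}K|\chi'|\le\frac{\min(\varepsilon,1-\varepsilon)}{20}+u_0^\theta.\tag{3.6}$$

For (1) and (2), choose $C_0$ so large that Lemma 3.2 applies and $u_0\le e^{-12}$. Then $u_0^\theta\le n^{-12}$. Lemmas 3.2 and 3.3 and (3.6) give
$$J(z^{CE}+n^{-5}\zeta)\le\min\{J(z^E),J(z^J)\}+M(n^{-12}-n^{-11}).$$
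This proves (1) by Lemma 2.1.

Under the assumptions of (2), Lemma 3.4 also applies if $C_0$ is large. Combining it with Lemmas 3.2 and 3.3 and (3.6), we get
$$\begin{aligned}
E_T[J(z^{CS}+n^{-5}\zeta)-J(z^S)]&\le ME_T\big[(-\tfrac18+\tfrac1{20}+\tfrac1{20})\varepsilon+2n^{-12}-n^{-11}\big],\\
E_T[J(z^{CS}+n^{-5}\zeta)-J(z^J)]&\le ME_T\big[(-\tfrac1{10}+\tfrac1{20}+\tfrac1{20})(1-\varepsilon)\bar r+2n^{-12}-n^{-11}\big].
\end{aligned}$$
Both right sides are negative, which proves (2).

In (3) we have $K\ge C_0$ and $u_0\le e^{-1}$. Lemma 3.2 and (3.6) yield
$$J(z^{CE})\le\min\{J(z^E),J(z^J)\}+Me^{-\theta}.$$
Lemma 2.1 and (3.1) show that
$$mp-R(\widehat\Theta^{JS})\ge(1+\alpha)^2\nu b_J^2E[1/T]=\frac{(mp-2)^2}\nu E[1/T].\tag{3.7}$$
Since $M=2\nu b_E\tau\kappa\le\nu b_J^2$, part (3) follows. ∎

## 4 Impossibility of simultaneous improvement in large samples

Both $\widehat\Theta^{MEM}$ and $\widehat\Theta^{MST}$ have risk at most $R(\widehat\Theta^{EM})=mp-B\alpha E[\operatorname{tr}F^{-1}]$. For the former this follows from $J_0<0$ in (3.1). For the latter it is contained in the proof of Theorem 4.1 of Tsukuma and Kubokawa (2005), with $\varepsilon\equiv0$. The next result therefore applies to both pairs in Theorem 3.1. It is not restricted to the class (1.1).

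**Theorem 4.1** *There is an absolute constant $C_2$ such that, if*
$$n-p+3>8(m-p-1)(2mp)^{m-p+1}\quad\text{or}\quad \log n\ge C_2\min\{p^2,m-p\}\log m,$$
*then no estimator satisfies $R(\widehat\Theta)\le\min\{R(\widehat\Theta^{JS}),R(\widehat\Theta^{EM})\}$ for all $(\Theta,\Sigma)$.*

The proof uses the classical device of combining an information inequality with priors that spread to infinity; compare Stein (1956) and Brown (1971).

**Proof.** Suppose that such an estimator exists. Fix $\Sigma=I_p$, put $d=mp$, and let $\Delta(\Theta)=d-R(\widehat\Theta)\ge0$. In this proof $\|\cdot\|$ is the Frobenius norm.

For a prior density $u^2$ with $u\in C_c^\infty(\mathbb R^d)$, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $d^2/(d+I)\ge d-I$, where $I=4\int\|\nabla u\|^2$. The matrix $S$ contributes no information about $\Theta$. Hence, for every $u\in C_c^\infty(\mathbb R^d)$,
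$$\int\Delta\,u^2\le4\int\|\nabla u\|^2.$$
Take $u(\Theta)=\|\Theta\|^{1-d/2}w(N^{-1}\log\|\Theta\|)$, where $w\in C_c^\infty(1,2)$ and $\int w^2=1$. Let $\Omega$ be uniform on the unit sphere of $m\times p$ matrices. In polar coordinates the inequality becomes
$$\int_1^2w(v)^2E[e^{2Nv}\Delta(e^{Nv}\Omega)]\,dv\le(d-2)^2+\frac4{N^2}\int(w')^2.$$
Letting $N\to\infty$ and applying Fatou's lemma gives
$$E\Big[\liminf_{\lambda\to\infty}\lambda^2\Delta(\lambda\Omega)\Big]\le(d-2)^2.\tag{4.1}$$

By (3.5), (3.7) and Jensen's inequality, the comparison with $\widehat\Theta^{JS}$ yields
$$\Delta(\lambda\Omega)\ge\Big(1-\frac4\nu\Big)\frac{(d-2)^2}{\lambda^2+d}.$$
The comparison with $\widehat\Theta^{EM}$ yields $\Delta(\Theta)\ge(nB^2/A)E[\operatorname{tr}(X^tX)^{-1}]$. By Fatou's lemma again, the lower limit in (4.1) is at least $(d-2)^2\max\{1-4/\nu,Z\}$, where
$$Z=\frac{nB^2s_\Omega}{A(d-2)^2},\qquad s_\Omega=\operatorname{tr}(\Omega^t\Omega)^{-1}.$$
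Thus (4.1) implies $E[(Z-1)_+]\le4/\nu$.

Let $s_0=(1+3/B)(d-2)^2/B^2$ and $\pi_0=P(s_\Omega\ge s_0)$. Either assumption of the theorem gives $n\ge m^2$, and so $Z\ge1+1/B$ when $s_\Omega\ge s_0$. We conclude that
$$\nu\le4B/\pi_0.\tag{4.2}$$

We bound $\pi_0$ below in two ways. First, $s_0\le4d^2$ and $s_\Omega\ge\{(\Omega^t\Omega)^{-1}\}_{11}$. The reciprocal of this entry has the beta distribution with parameters $a=(m-p+1)/2$ and $a'=d/2-a\in[1,d]$. Its density on $(0,1/(4d^2))$ is at least $av^{a-1}(1-v)^{a'-1}\ge av^{a-1}/2$. Hence
$$\pi_0\ge\tfrac12(2d)^{-(m-p+1)}.\tag{4.3}$$
Together with (4.2), this contradicts the first assumption.

Second, suppose that $B\ge144p^2$. Since $d-2=pB+k$, (2.1) gives $s_0\le p^2+5p^3/B$. The matrix $V=p\Omega^t\Omega-I_p$ belongs to the $k/2$-dimensional space of symmetric matrices with trace zero. Its density is proportional to $|I_p+V|^{B/2}\le1$ on $\{I_p+V>0\}$, and this set is contained in $\{\|V\|\le p\}$.

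Put $h=3p/\sqrt B\le1/4$. On the shell $h\le\|V\|\le2h$, the eigenvalues $v_i$ of $V$ satisfy $|v_i|\le1/2$. Therefore
$$s_\Omega=p^2+p\sum_i\frac{v_i^2}{1+v_i}\ge p^2+\frac{6p^3}B\ge s_0,\qquad |I_p+V|^{B/2}\ge e^{-B\|V\|^2/2}\ge e^{-18p^2}.$$
Comparing the volume of the shell with that of the ball of radius $p$ gives
$$\pi_0\ge e^{-18p^2}(h/p)^{k/2}\ge e^{-18p^2}B^{-k/4}.\tag{4.4}$$

Use (4.3) if $B<144p^2$ and (4.4) otherwise. In both cases (4.2) implies $\log n\le C\min\{p^2,m-p\}\log m$. This contradicts the second assumption when $C_2$ is large. ∎

**Remark 4.1** Let $K_0=\min\{p^2,m-p\}$ and suppose that $n-p\ge C_0\log n$. The pair $(\widehat\Theta^{JS},\widehat\Theta^{MEM})$ can be dominated simultaneously if $\log n\le K_0/C_0$, and cannot be if $\log n\ge C_2K_0\log m$. The two bounds on $\log n$ differ by a factor of order $\log m$. For the pair $(\widehat\Theta^{JS},\widehat\Theta^{MST})$ the gap is wider, and we do not know the right order. ∎

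**Remark 4.2** Suppose instead that $m\ge2$, $p\ge m+2$ and $n\ge p+2$. The class (1.1) is replaced by $(I_m-O\operatorname{diag}(\psi_i)O^t)X$, where $XS^{-1}X^t=OFO^t$ with $O$ orthogonal. Konno's formula (2.2) then holds with $(n+m-p,p,m)$ in place of $(n,m,p)$.

Given $Y=X\Sigma^{-1/2}$, the matrix $(XS^{-1}X^t)^{-1}$ has the distribution $\mathcal W_m(n+m-p,(YY^t)^{-1})$ (Muirhead, 1982, Theorem 3.2.11). Thus $F$ has the same distribution as in the model with the substituted dimensions, mean $\Sigma^{-1/2}\Theta^t$ and covariance $I_m$. The risks of corresponding estimators in the two models coincide, and the van Trees step depends only on $mp$. Hence Theorems 2.1, 3.1 and 4.1 remain valid after this substitution. ∎
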